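\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}_\infty}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\Sd}{\mathcal{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}

\title{Risk Bounds via Contraction:\\
A Short Analysis of Brownian Kernel Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the high-probability risk bound of Follain and Bach
for the Brownian kernel neural network (\textsc{BKerNN}), an estimator which
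averages Sobolev functions of one-dimensional projections. The hardest step of
the original analysis bounds a Gaussian complexity independently of the
dimension, by approximating the link functions and then covering them. We
replace this step with the contraction principle for the absolute value,
applied to each row of a kernel matrix. The rest of the proof counts
half-spaces and uses standard concentration and convexity arguments. No
approximation or covering is needed. We recover the original theorem with
smaller constants and improve its rate from $O(\min((d/n)^{1/2},n^{-1/6}))$ to
$O(\min((d/n)^{1/2},n^{-1/4}))$, up to logarithmic factors. For the Gaussian
complexity in the Euclidean case, the exponent $1/4$ is optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Non-parametric prediction in high dimension is only feasible when the target
has some structure. A common hypothesis, the multi-index model, is that the
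response depends on the covariates through a few linear features.
\citet{follain} proposed to learn such features together with the
non-linearities applied to them. Their estimator, \textsc{BKerNN}, is an
average of functions $x\mapsto g(w^\top x)$, where $w$ is a unit vector and $g$
has a square-integrable derivative.

The setting is that of supervised learning. We observe independent copies
$(x_i,y_i)_{i\in[n]}$ of a pair
$(X,Y)\in\mathcal X\times\mathcal Y\subset\R^d\times\R$. A loss $\ell$ defines
the expected risk $\cR(f):=\E\,\ell(Y,f(X))$ and the empirical risk
$\hR(f):=\frac1n\sum_{i}\ell(y_i,f(x_i))$, and \textsc{BKerNN} minimises a
penalised version of the latter. The main result of
\citet[Theorem~16]{follain} bounds its excess risk in terms of a Gaussian
complexity $G_n$, and bounds $G_n$ in two ways, one depending on the dimension
and the other essentially free of it. We give a simpler proof of this whole
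statement. Three lines of work are relevant.

\paragraph{Covering and contraction.}
The contraction principle removes a fixed Lipschitz non-linearity from a
Gaussian complexity \citep{ledoux,bartlett}. Here $g$ is neither fixed nor
Lipschitz. For their dimension-independent bound, \citet{follain} therefore
approximate $g$ by a Lipschitz function, cover the Lipschitz functions using an
entropy estimate, compare the resulting process with an auxiliary Gaussian
process, and optimise over two precision levels. Our main observation is that
these steps become unnecessary if $g$ is optimised out first. What remains is a
quadratic form in the Brownian kernel, whose only non-linearity is the absolute
value, and contraction applies to each of its rows. Reducing a double sum to
single sums before contracting is familiar from the study of $U$-statistics,
for instance in metric learning \citep{cao}. To our knowledge, it has not been
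used for this model.

\paragraph{Threshold representations.}
For their dimension-dependent bound, \citet{follain} do pass to the quadratic
form, which they control on a net of the sphere. More recently,
\citet{vbkl} and \citet{heads} bounded the Rademacher complexity of deeper
Brownian models by writing the kernel as an integral over thresholds and
counting threshold sets. We borrow this idea from them. Their main bounds
involve the largest value of the features. By keeping track of the variance at
each threshold, we obtain the first moment of the data and the explicit
constant that the theorem requires.

\paragraph{From complexity to risk.}
The passage to the expected risk is classical. \citet{follain} follow
\citet[Proposition~4.7]{bach}, localising the estimator around a minimiser of
the penalised expected risk, and invoke a concentration inequality of
\citet{meir}. We localise directly around the target, in the manner of
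\citet{vandegeer}, so that this auxiliary minimiser is not needed and a single
one-sided supremum suffices. We prove its concentration in a few lines by the
martingale method \citep[see][]{meir,kontorovich}.

\subsection{Plan of the Paper and Notations}

Section~\ref{sec:model} recalls the function space and its kernel.
Section~\ref{sec:stat} proves the two complexity bounds and then the risk
bound, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} justifies
the elementary facts used along the way. No result of \citet{follain} is
assumed.

We write $[n]:=\{1,\dots,n\}$. We fix a norm $\|\cdot\|$ on $\R^d$, with unit
sphere $\Sd$ and dual norm $\|\cdot\|_*$. Throughout, $\eps_1,\dots,\eps_n$ are
independent standard Gaussian variables, independent of the data, and
$\E_\eps$ is the expectation over them alone.

\section{Neural Networks with the Brownian Kernel}
\label{sec:model}

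This section introduces the model and the two formulas on which the analysis
rests.

\subsection{Space of Functions}

Let $\cH$ be the space of absolutely continuous functions $g:\R\to\R$ with
$g(0)=0$ and $\|g\|_\cH^2:=\int_\R (g')^2<\infty$.

\begin{definition}[Infinite-Width Function Space]
The space $\cF$ consists of the functions
\[
f(x)=c+\int_{\cH\times\Sd}g(w^\top x)\dd\mu(g,w),
\]
where $c\in\R$ and $\mu$ is a probability measure whose cost
$\int\|g\|_\cH\dd\mu(g,w)$ is finite. We denote by $\Omega_0(f)$ the infimum of
the cost over all representations of $f$, and set
$\Omega(f):=\max(|f(0)|,\Omega_0(f))$.
\end{definition}

Necessarily $c=f(0)$. For $\lambda>0$, the \textsc{BKerNN} estimator
$\hat f_\lambda$ is a minimiser of $\hR+\lambda\Omega$ over $\cF$.

\subsection{Properties of the Kernel and of $\cF$}

Let $\phi_a:=\mathbf 1_{(0,a)}$ for $a\ge0$ and $\phi_a:=-\mathbf 1_{(a,0)}$
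for $a<0$. For $g\in\cH$ and $a,b\in\R$,
\begin{equation}
\label{eq:step}
g(a)=\int_\R g'\phi_a
\qquad\text{and}\qquad
\int_\R\phi_a\phi_b=\frac{|a|+|b|-|a-b|}{2}.
\end{equation}
The last expression is the Brownian kernel. We also need the following
properties, which are checked in Appendix~\ref{app:norm}.

\begin{lemma}[Norm and Growth]
\label{lem:norm}
The function $\Omega$ is a norm on the vector space $\cF$, and every $f\in\cF$
satisfies $|f(x)|\le\Omega(f)\,u(x)$, where $u(x):=1+\sqrt{\|x\|_*}$.
\end{lemma}

\section{Statistical Analysis}
\label{sec:stat}

We bound the Gaussian complexity in Section~\ref{sec:complexity} and the
expected risk in Section~\ref{sec:risk}. Four textbook facts will be used; see
Appendix~\ref{app:tools} for proofs and references.

\begin{lemma}[Classical Tools]
\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[(a)] \textbf{Contraction.} If $T\subset\R^n$ is bounded and each $\psi_i$
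is $L$-Lipschitz on $\{t_i\mid t\in T\}$, then
$\E\sup_{t\in T}\sum_i\eps_i\psi_i(t_i)\le L\,\E\sup_{t\in T}\sum_i\eps_it_i$.
\item[(b)] \textbf{Symmetrisation.} If $z_1,\dots,z_n$ are i.i.d.\ and $h$
ranges over a class with an integrable envelope, then
$\E\sup_h\sum_i(\E h(z_i)-h(z_i))\le\sqrt{2\pi}\,\E\sup_h\sum_i\eps_ih(z_i)$.
\item[(c)] \textbf{Maxima.} If $V_1,\dots,V_N$ are centred Gaussian variables
with variances at most $v$, then $\E\max_jV_j^2\le4v\log(2N)$.
\item[(d)] \textbf{Hyperplanes.} Any $n$ affine hyperplanes cut $\R^d$ into at
most $(n+1)^d$ open regions.
\end{enumerate}
\end{lemma}

\subsection{Gaussian Complexity}
\label{sec:complexity}

The quantity that governs the risk involves a single projection.

\begin{definition}[Gaussian Complexity of One Neuron]
We set
\[
G_n:=\E\sup_{w\in\Sd,\ \|g\|_\cH\le1}\ \frac1n\sum_{i=1}^n\eps_i\,g(w^\top x_i),
\]
where the expectation is over both $\eps$ and the data.
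\end{definition}

The first formula of Equation~\eqref{eq:step}, followed by the Cauchy--Schwarz
and Jensen inequalities, eliminates $g$:
\begin{equation}
\label{eq:Q}
n^2G_n^2\le\E\sup_{w\in\Sd}Q(w),
\qquad\text{where}\quad
Q(w):=\int_\R\Big(\sum_{i=1}^n\eps_i\,\phi_{w^\top x_i}(t)\Big)^2\dd t .
\end{equation}
Both bounds come from splitting $Q$ into pieces and maximising each piece
separately. We split by threshold $t$ for the first bound and by row of the
kernel matrix for the second.

\subsubsection{Dimension-Dependent Bound}

\begin{theorem}[Dimension-Dependent Bound]
\label{th:dep}
For any norm $\|\cdot\|$,
\[
G_n\le4\sqrt{\frac{d\log(n+1)}{n}}\,\sqrt{\E\|X\|_*}.
\]
\end{theorem}

This is Theorem~12 of \citet{follain}, with the constant $4$ in place of $8$.

\begin{proof}[Proof of Theorem~\ref{th:dep}]
Fix the data. For $t>0$, let $I_t(w):=\{i\mid w^\top x_i>t\}$ and
$S_t(w):=\sum_{i\in I_t(w)}\eps_i$, so that
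$Q(w)=\int_0^\infty\big(S_t(w)^2+S_t(-w)^2\big)\dd t$.

The set $I_t(w)$ is constant on each region cut out by the hyperplanes
$\{w\mid w^\top x_i=t\}$, and shrinking any $w$ slightly moves it into a region
without changing $I_t(w)$. By Lemma~\ref{lem:tools}(d), for each $t$ there are
thus at most $N=(n+1)^d$ distinct variables $S_t(w)$. For $w\in\Sd$, their
variances are at most $v_t:=\#\{i\mid\|x_i\|_*>t\}$. Since
$\log(2N)\le2d\log(n+1)$, Lemma~\ref{lem:tools}(c) gives
\[
\E_\eps\sup_{w\in\Sd}Q(w)\le16\,d\log(n+1)\int_0^\infty v_t\dd t
=16\,d\log(n+1)\sum_{i=1}^n\|x_i\|_*.
\]
It remains to average over the data and use Equation~\eqref{eq:Q}.
\end{proof}

\subsubsection{Dimension-Independent Bound}

\begin{theorem}[Dimension-Independent Bound]
\label{th:indep}
Let $\kappa:=1$ if $\|\cdot\|$ is the $\ell_2$ norm, and
$\kappa:=2\sqrt{\log 2d}$ if it is the $\ell_1$ norm. In both cases,
\[
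G_n\le\frac{\sqrt{3\kappa}}{n^{1/4}}\,\big(\E\|X\|_*^2\big)^{1/4}.
\]
\end{theorem}

Theorem~14 of \citet{follain} has $n^{1/6}$ in place of $n^{1/4}$, a maximum
over the sample inside the expectation, and a larger constant.

\begin{proof}[Proof of Theorem~\ref{th:indep}]
For fixed vectors $z_i$, we have
$\E\|\sum_i\eps_iz_i\|_*^2\le\kappa^2\sum_i\|z_i\|_*^2$. This is an identity
when $\|\cdot\|_*=\|\cdot\|_2$, and it is Lemma~\ref{lem:tools}(c) applied to
the $d$ coordinates when $\|\cdot\|_*=\|\cdot\|_\infty$. Hence, for at most $n$
random vectors $z_i$ that are independent of $\eps$ and satisfy
$\E\|z_i\|_*^2\le r^2$, contraction of the absolute value gives
\begin{equation}
\label{eq:abs}
\E\sup_{w\in\Sd}\sum_i\eps_i|w^\top z_i|
\le\E\Big\|\sum_i\eps_iz_i\Big\|_*\le\kappa r\sqrt n .
\end{equation}
Expanding the square in $Q$ with Equation~\eqref{eq:step}, we get
\[
Q(w)=\sum_{j=1}^n\eps_j^2|w^\top x_j|
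+\frac12\sum_{j=1}^n\eps_j\sum_{i\ne j}\eps_i
\Big(|w^\top x_i|+|w^\top x_j|-|w^\top(x_i-x_j)|\Big).
\]
Let $\rho^2:=\E\|X\|_*^2$. The expected supremum of the first sum is at most
$n\rho$. For a fixed row $j$ and either choice of sign, the vector
$\pm(\eps_j\eps_i)_{i\ne j}$ has the law of $|\eps_j|(\eps_i)_{i\ne j}$, where
the factor $|\eps_j|$ is independent of everything else and has mean at most
$1$. We can therefore bound the three terms of row $j$ by
Equation~\eqref{eq:abs}, with $z_i=x_i$, $z_i=x_j$ and $z_i=x_i-x_j$, and with
$r=\rho$, $\rho$ and $2\rho$ respectively. Since $\kappa\ge1$,
\[
\E\sup_{w\in\Sd}Q(w)\le n\rho+\frac n2\cdot4\kappa\rho\sqrt n
\le3\kappa\rho\,n^{3/2},
\]
and Equation~\eqref{eq:Q} gives the result.
\end{proof}

\subsection{Bound on Expected Risk of Regularised Estimator}
\label{sec:risk}

We can now state and prove the main theorem.

\begin{theorem}[High-Probability Bound on Expected Risk]
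\label{th:main}
Suppose that the following conditions hold.
\begin{enumerate}
\item \textbf{Model.} The risk $\cR$ attains a finite minimum over $\cF$ at
some $f^*$.
\item \textbf{Convexity.} The map $f\mapsto\ell(y,f(x))$ is convex on $\cF$ for
all $(x,y)\in\mathcal X\times\mathcal Y$.
\item \textbf{Local Lipschitz condition.} There are $L>0$ and $D>0$, with
$D\ge\Omega(f^*)$, such that for all $y\in\mathcal Y$ the map $\ell(y,\cdot)$
is $L$-Lipschitz on $\{f(x)\mid x\in\mathcal X,\ \Omega(f)\le2D\}$.
\item \textbf{Subgaussian data.} For all $t>0$,
$\mathbb P\big(1+\sqrt{\|X\|_*}\ge t\big)\le e^{-t^2/(2\sigma^2)}$.
\end{enumerate}
Let $\delta\in(0,1)$ and
\begin{equation}
\label{eq:lambda}
\lambda\ge6L\Big(\frac1{\sqrt n}+G_n\Big)
+\frac{12L\sigma}{\sqrt n}\sqrt{\log\frac1\delta}.
\end{equation}
Then, with probability at least $1-\delta$,
\[
\cR(\hat f_\lambda)\le\cR(f^*)+2\lambda\,\Omega(f^*).
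\]
Moreover, for the $\ell_1$ and $\ell_2$ spheres, with $\kappa$ as in
Theorem~\ref{th:indep},
\[
G_n\le\min\bigg(\frac{\sqrt{3\kappa}}{n^{1/4}}\big(\E\|X\|_*^2\big)^{1/4},\
4\sqrt{\frac{d\log(n+1)}{n}}\sqrt{\E\|X\|_*}\bigg).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The last claim combines Theorems~\ref{th:dep} and~\ref{th:indep}. For the risk
bound, let $\cB:=\{f\in\cF\mid\Omega(f)\le2D\}$ and
$h_f(x,y):=\ell(y,f(x))-\ell(y,f^*(x))$. By Lemma~\ref{lem:norm},
$|h_f(x,y)|\le3LD\,u(x)$ for $f\in\cB$. We show that the
variable\footnote{The set $\cB$ lies in $C(\R^d)$, which is separable and
metrisable for locally uniform convergence. By dominated convergence, suprema
over $\cB$ may be taken over a fixed countable subset, so they are measurable.}
\[
Z:=\sup_{f\in\cB}\Big(\E h_f(X,Y)-\frac1n\sum_{i=1}^nh_f(x_i,y_i)\Big)
\]
is below $\lambda D$ with high probability, and then conclude by convexity.

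\emph{Expectation.}
Integrating over a representation of $f$ and taking the infimum of the cost,
\[
\sum_i\eps_if(x_i)\le|f(0)|\,\Big|\sum_i\eps_i\Big|
+\Omega_0(f)\sup_{w\in\Sd,\ \|g\|_\cH\le1}\sum_i\eps_ig(w^\top x_i).
\]
Symmetrisation and contraction, together with $2\sqrt{2\pi}\le6$, thus give
\begin{equation}
\label{eq:mean}
\E Z\le\sqrt{2\pi}\,L\,\E\sup_{f\in\cB}\frac1n\sum_i\eps_if(x_i)
\le6LD\Big(\frac1{\sqrt n}+G_n\Big).
\end{equation}

\emph{Concentration.}
Integrating the tail bound gives $\E u(X)^{2m}\le(2\sigma^2)^m\,m!$ for all
integers $m\ge0$. As $(2m)!\ge2^m(m!)^2$, the power series of $\cosh$ yields
$\E\cosh(s\,u(X))\le e^{s^2\sigma^2}$ for all $s\in\R$.

Let $Z^{(i)}$ be the value of $Z$ when $(x_i,y_i)$ is replaced by an
independent copy $(x_i',y_i')$, and let $\E_i$ be the expectation given the
first $i$ observations. Given the first $i-1$ observations, $Z-Z^{(i)}$ is
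symmetric. It also satisfies $|Z-Z^{(i)}|\le b\,(u(x_i)+u(x_i'))/2$ with
$b:=6LD/n$. Since $\E_iZ-\E_{i-1}Z=\E_i(Z-Z^{(i)})$, Jensen's inequality and
the convexity of $\cosh$ give
\[
\E_{i-1}e^{s(\E_iZ-\E_{i-1}Z)}
\le\E_{i-1}\cosh\big(s(Z-Z^{(i)})\big)
\le\E\cosh\big(sb\,u(X)\big)\le e^{s^2b^2\sigma^2}.
\]
Hence $\E e^{s(Z-\E Z)}\le e^{ns^2b^2\sigma^2}$, and Chernoff's bound gives
$\mathbb P(Z\ge\E Z+r)\le e^{-r^2/(4nb^2\sigma^2)}$ for $r>0$. This equals
$\delta$ for $r=12LD\sigma\sqrt{\log(1/\delta)/n}$. By
Equations~\eqref{eq:lambda} and~\eqref{eq:mean}, we have $Z<\lambda D$ with
probability at least $1-\delta$.

\emph{Localisation.}
Assume that $Z<\lambda D$. The set
\[
\mathcal C:=\{f\in\cF\mid\hR(f)+\lambda\Omega(f)\le\hR(f^*)+\lambda\Omega(f^*)\}
\]
is convex and contains $f^*$ and $\hat f_\lambda$. Every
$f\in\mathcal C\cap\cB$ satisfies
\begin{equation}
\label{eq:basic}
\cR(f)-\cR(f^*)+\lambda\Omega(f)\le Z+\lambda\Omega(f^*)<2\lambda D .
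\end{equation}
Since $\cR(f)\ge\cR(f^*)$, no point of $\mathcal C$ has norm exactly $2D$. The
segment from $f^*$ to $\hat f_\lambda$ therefore cannot leave $\cB$, and
Equation~\eqref{eq:basic} gives $\cR(\hat f_\lambda)\le\cR(f^*)+2\lambda D$.

Finally, the Lipschitz property is preserved when $D$ decreases. If $f^*\ne0$,
we take $D=\Omega(f^*)$. If $f^*=0$, we let $D\downarrow0$, along which the
events $\{\cR(\hat f_\lambda)\le\cR(f^*)+2\lambda D\}$ decrease.
\end{proof}

\paragraph{Recovering the original statement.}
\citet[Theorem~16]{follain} choose
$\lambda=12L(n^{-1/2}+G_n)+288L\sigma\sqrt{\log(1/\delta)/n}$. This satisfies
Equation~\eqref{eq:lambda} even with $\delta^2$ in place of $\delta$. With
probability larger than $1-\delta$, we thus obtain exactly their inequality
\[
\cR(\hat f_\lambda)\le\cR(f^*)+24\,\Omega(f^*)L
\Big(\frac1{\sqrt n}+G_n+\frac{24\sigma}{\sqrt n}\sqrt{\log\frac1\delta}\Big).
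\]
With $c_d:=1$ for the $\ell_2$ sphere and $c_d:=(\log2d)^{1/4}$ for the
$\ell_1$ sphere, their complexity bound is
\[
G_n\le\min\bigg(\frac{6c_d}{n^{1/6}}
\Big(\E\max_{i\in[n]}\|x_i\|_*^2\Big)^{1/4},\
8\sqrt{\frac{d\log(n+1)}{n}}\sqrt{\E\|X\|_*}\bigg).
\]
It follows from ours term by term, because $\sqrt{3\kappa}\le\sqrt6\,c_d$.

Their Lipschitz condition is the case $D=\Omega(f^*)$ of ours, so the
assumptions are equivalent whenever $f^*\ne0$. When $f^*=0$, their condition
has to be read with a positive radius, as we do, since otherwise it holds for
every $L$ and the conclusion fails. To see this, take $n=d=1$, the square loss,
$X$ standard Gaussian and $Y$ an independent random sign. The unique minimiser
of $\cR$ is $0$. For small $L$, however, $\lambda$ is small and the constant
function $y_1$ has a lower penalised empirical risk than $0$.

\paragraph{Optimality of the exponent.}
Maximising each row separately loses only a constant factor in the worst case.
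Consider the $\ell_2$ sphere, with $X$ uniform on the canonical basis of $\R^d$
and $d=n^2$. (Orthogonal samples are studied for deeper Brownian models by
\citealp{covariance}.) With probability at least $1/2$ the $x_i$ are distinct,
and then $w:=n^{-1/2}\sum_i\sign(\eps_i)x_i$ is a unit vector. Let $g\in\cH$
have derivative $n^{1/4}/\sqrt2$ on $[-n^{-1/2},n^{-1/2}]$ and $0$ elsewhere.
Then $\|g\|_\cH=1$ and $\eps_ig(w^\top x_i)=|\eps_i|\,n^{-1/4}/\sqrt2$. The
supremum defining $G_n$ is always non-negative, so
\[
\frac{1}{2\sqrt\pi}\,n^{-1/4}\le G_n\le\sqrt3\,n^{-1/4}.
\]
\citet{follain} conjectured a dimension-independent rate of $n^{-1/2}$ up to
logarithmic factors. For general data in the Euclidean unit ball, such a rate
cannot come from a better bound on $G_n$. The example is not a lower bound on
the excess risk itself.

\section{Conclusion}
\label{sec:conclusion}

Both complexity bounds for \textsc{BKerNN} follow from the quadratic form in
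Equation~\eqref{eq:Q}. Splitting it by threshold reduces the problem to
counting half-spaces, and splitting it by row reduces the problem to linear
functions. Together with a standard concentration and convexity argument, this
proves the theorem of \citet{follain} and improves its dimension-independent
rate to $n^{-1/4}$. We leave open the optimal rate for the $\ell_1$ sphere and
the optimal rate of the excess risk.

\appendix
\section{Proofs of the Elementary Lemmas}
\label{app}

\subsection{Proof of Lemma~\ref{lem:norm}}
\label{app:norm}

\begin{proof}
If $\mu$ represents $f$, its image under $(g,w)\mapsto(\tau g,w)$ represents
$\tau f$, and the cost is multiplied by $|\tau|$. If $\mu_1$ and $\mu_2$
represent $f_1$ and $f_2$, then $(\mu_1+\mu_2)/2$ represents $(f_1+f_2)/2$ at
the average cost. So $\cF$ is a vector space on which $\Omega_0$ and $\Omega$
are seminorms. By Equation~\eqref{eq:step} and the Cauchy--Schwarz inequality,
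$|g(w^\top x)|\le\|g\|_\cH\sqrt{\|x\|_*}$ for $w\in\Sd$. Integrating gives
$|f(x)|\le|f(0)|+\Omega_0(f)\sqrt{\|x\|_*}\le\Omega(f)u(x)$. In particular,
$\Omega(f)=0$ forces $f=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tools}}
\label{app:tools}

\begin{proof}
(a) The Sudakov--Fernique inequality \citep[Theorem~7.2.11]{vershynin} states
that if two centred Gaussian processes satisfy $\E(A_s-A_t)^2\le\E(B_s-B_t)^2$
for all $s,t\in T$, then $\E\sup_tA_t\le\E\sup_tB_t$. Take
$A_t=\sum_i\eps_i\psi_i(t_i)$ and $B_t=L\sum_i\eps_it_i$.

(b) The usual symmetrisation inequality \citep[Proposition~4.2]{bach} bounds
the left-hand side by $2\,\E\sup_h\sum_i\xi_ih(z_i)$, where the $\xi_i$ are
independent uniform signs. Take $\xi_i=\sign(\eps_i)$, so that
$\xi_i=\sqrt{\pi/2}\,\E(\eps_i\mid\xi)$, and apply Jensen's inequality.

(c) We may assume that $v>0$. By Jensen's inequality,
\[
\exp\Big(\frac{\E\max_jV_j^2}{4v}\Big)\le\sum_{j=1}^N\E\,e^{V_j^2/(4v)}
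\le\sqrt2\,N.
\]

(d) Let $r(n,d)$ be the largest possible number of regions, with
$r(0,d)=r(n,0)=1$. The last hyperplane is cut by the others into at most
$r(n-1,d-1)$ pieces, each of which splits one region in two. By induction,
$r(n,d)\le r(n-1,d)+r(n-1,d-1)\le n^d+n^{d-1}\le(n+1)^d$.
\end{proof}

\end{document}
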